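# How Much Precision Does a LATE Interpretation Cost? Efficiency Bounds for Overidentified IV under Positive Regression Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary treatment and $L$ valid binary instruments that each raise take-up, Chow and Kasahara (2026) show that positive regression dependence (PRD) makes any convex combination of Wald estimands a convex combination of compliance-type LATEs. This paper bounds the precision of estimators with that interpretation. Consider a law at which all compliance types are present, have overlapping outcome distributions, and share one LATE. Among estimators that stay centered within the range of the LATEs under local heterogeneity, the smallest asymptotic variance is the inverse squared weighted distance from the propensity score to the nonincreasing functions. IV with the residual from an antitonic regression of the first stage attains it. Under constant effects and PRD, this variance is at most $K=\prod_\ell(1-\operatorname{Var}Z_\ell)^{-1}\le(4/3)^L$ times Chamberlain's bound. An exponential loss cannot be avoided. In some PRD designs the variance exceeds that of ordinary 2SLS by a factor of at least $\sqrt K/9$, with $K$ arbitrarily large, and in others by at least $2^{\lfloor L/18\rfloor}/52$. In the latter designs, exponentially many observations are needed to tell a population in which every effect is $+1$ from one in which every effect is at most $-1$.

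## 1 Introduction

A researcher who combines several instruments would like an estimate that is precise if treatment effects are equal, and that averages them with nonnegative weights if they are not. Chow and Kasahara (2026, henceforth CK) show that efficient GMM does not guarantee the second property. Their remedy, Representativeness Targeting (RT), averages the instrument-specific Wald estimates with nonnegative weights. Under positive regression dependence (PRD) of the instruments, RT estimates a convex combination of local average treatment effects (LATEs). Under further regularity conditions it is efficient for that combination. This leaves open whether some other convex combination could be estimated far more precisely.

Three questions follow. What is the smallest variance compatible with a LATE interpretation? How far can it lie above the variance of 2SLS when PRD holds? And how far can RT lie above it?

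The comparison is made at *benchmark laws*, where every compliance type is present, the types have overlapping outcome distributions, and all LATEs are equal. All weightings then estimate the same number, so their variances can be ranked. The causal requirement concerns nearby laws with slightly unequal LATEs. There, the estimator's asymptotic median must lie between the smallest and the largest LATE. Call such an estimator *LATE-centered*. It need not be a GMM estimator or have a smooth estimand.

The first answer is a formula. Let $p(z)$ be the propensity score and $\sigma^2(z)$ the residual variance in instrument cell $z$. The smallest asymptotic variance of a LATE-centered estimator at a benchmark law is

$$V^{\mathrm{LATE}}=\left(\min_{g\ \text{nondecreasing}}E\left[\frac{(p(Z)+g(Z))^2}{\sigma^2(Z)}\right]\right)^{-1}$$

(Proposition 1). Chamberlain's bound is the same expression with $g$ restricted to constants. A LATE interpretation therefore forfeits the part of the first stage that a *decreasing* function of the instruments can fit. Removing that part by antitonic regression gives an instrument that attains the bound, with or without PRD (Proposition 2).

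The second answer is the main result. At benchmarks with constant effects, PRD limits the ratio of $V^{\mathrm{LATE}}$ to Chamberlain's bound to $K=\prod_\ell(1-\operatorname{Var}Z_\ell)^{-1}\le(4/3)^L$ (Proposition 4). This guarantee has the right order on the logarithmic scale, both in $K$ and in $L$. There are PRD designs in which ordinary 2SLS has bounded variance while $V^{\mathrm{LATE}}$ grows at least like $\sqrt K$, and others in which it grows at least like $2^{L/18}$ (Proposition 5). The cause is a pair of monotone compliance types that are almost never treated together and almost never untreated together. Outside a rare set of cells they behave like compliers and defiers. As a result, even the sign of the effect can take exponentially many observations to learn (Proposition 6).

The third answer is that RT can be exponentially far from the bound. Take constant-effects benchmarks with PRD instruments that each equal one with probability $1/2$. The worst-case ratio of the best RT variance to $V^{\mathrm{LATE}}$ is then $2^{L+O(\log L)}$. If the instruments are also independent, it is exactly $(2^L-1)/L$ (Proposition 7).

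One strand of related work asks when a given IV estimand has nonnegative weights (Imbens and Angrist, 1994). Mogstad, Torgovitsky, and Walters (2021) show that 2SLS can fail this test when monotonicity holds one instrument at a time. Goff (2024) characterizes the complier averages that remain identified. Yu (2026) shows that using the propensity score as the instrument gives nonnegative weights when the instruments are associated, a condition stronger than PRD. CK and Yu are the closest antecedents. Each certifies a particular class of estimands, whereas the lower bounds here cover all LATE-centered estimators.

A second strand chooses the estimand for precision. Crump, Hotz, Imbens, and Mitnik (2009) and Goldsmith-Pinkham, Hull, and Kolesár (2024) do so under unconfoundedness. Coussens and Spiess (2021) do so for one instrument with covariates. The method behind Proposition 1 is classical. The concentration bound for median-unbiased estimators goes back to Pfanzagl (1970), and the use of a least favorable point in a convex set follows Donoho (1994) and Armstrong and Kolesár (2018). The work here is to identify that set in the LATE model and to realize its least favorable point by valid populations.

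A third strand compares notions of positive dependence (Lehmann, 1966; Esary, Proschan, and Walkup, 1967). PRD is known not to imply association (Benjamini and Yekutieli, 2001; see also Weininger, 2003). Propositions 4 and 5 measure the gap, and I know of no earlier bounds of this kind. The sign example uses the cancellation between compliers and defiers discussed by de Chaisemartin (2017). Zhu (2021) obtains indistinguishable signs by admitting a small share of defiers. Here monotonicity holds exactly.

Section 2 fixes the framework. Section 3 gives the bound and the estimator. Section 4 studies the bound under PRD, Section 5 compares it with RT, and Section 6 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Setup and compliance types

The data are $n$ i.i.d. copies of $(Y,D,Z)$, with $D\in\{0,1\}$, $Z\in\{0,1\}^L$ and $L\ge2$. Vectors are ordered coordinatewise. A *compliance type* is a nondecreasing map $t:\{0,1\}^L\to\{0,1\}$. The always-taker $t_A\equiv1$ and the never-taker $t_N\equiv0$ are types.

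**Assumption 1 (LATE model).** The potential treatment $D(\cdot)$ is a compliance type, $(Y(0),Y(1),D(\cdot))$ is independent of $Z$, $D=D(Z)$, and $Y=Y(D)$. The potential outcomes have finite variances, and $q_\ell=P(Z_\ell=1)\in(0,1)$ for all $\ell$.

The first sentence restates Assumptions 1–3 of CK. The law $\mu$ of $Z$ is the *design*, and $\mathcal Z$ is its support. A design is *balanced* if every $q_\ell=1/2$. Write $\gamma_\ell=\operatorname{Cov}(Z_\ell,D)$ and $\Sigma_Z=\operatorname{Var}(Z)$. CK's *relevance condition* is that all $\gamma_\ell>0$ and that $\Sigma_Z$ is nonsingular.

Let $\theta_t=P(D(\cdot)=t)$ and, when $\theta_t>0$, let $\mathrm{LATE}_t=E[Y(1)-Y(0)\mid D(\cdot)=t]$. The conditional means of $D$ and $Y$ given $Z=z$ are

$$p(z)=\sum_t\theta_t\,t(z),\qquad m(z)=E[Y(0)]+\sum_t\theta_t\,\mathrm{LATE}_t\,t(z).\tag{1}$$

Functions on $\mathcal Z$ are identified with the random variables they define. An instrument $h$ with $E[h]=0$ and $E[hp]>0$ has the estimand

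$$\frac{E[hY]}{E[hD]}=\sum_t\psi_t\,\mathrm{LATE}_t,\qquad \psi_t=\frac{\theta_tE[ht]}{E[hp]},\qquad\sum_t\psi_t=1.\tag{2}$$

Let $\mathcal M$ be the cone of nondecreasing real functions on $\mathcal Z$. Each upper level set of $g\in\mathcal M$ extends to an increasing subset of $\{0,1\}^L$. Hence every $g\in\mathcal M$ is a constant plus a nonnegative combination of types.

### 2.2 Positive regression dependence

**Assumption 2 (PRD).** $\operatorname{Cov}(Z_\ell,g)\ge0$ for every $\ell$ and every $g\in\mathcal M$.

CK impose this for functions $g$ of $Z_{-\ell}$ alone. The two forms are equivalent, because $g(1,z_{-\ell})\ge g(0,z_{-\ell})$ for any nondecreasing $g$ on the cube. By (2), PRD makes each $\mathrm{Wald}_\ell=\operatorname{Cov}(Z_\ell,Y)/\gamma_\ell$ with $\gamma_\ell>0$ a convex combination of LATEs (CK, Proposition 3). A design is *associated* if $\operatorname{Cov}(g,g')\ge0$ for all $g,g'\in\mathcal M$.

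### 2.3 Benchmark laws and LATE-centered estimators

**Definition 1 (Benchmark law).** A law $P_0$ satisfying Assumption 1 is a *benchmark* if:

- (a) every type has $\theta_t>0$ and $\mathrm{LATE}_t=\beta_0$;
- (b) $Y(0)$ and $Y(1)$ are nondegenerate, and there is $c>0$ with $P_0(D(\cdot)=t,\,Y(d)\in B)\ge c\,P_0(Y(d)\in B)$ for all $t$, $d$ and Borel sets $B$;
- (c) $\mathcal Z$ contains two distinct points $z\le z'$.

It is a *constant-effects benchmark* if also $Y(1)-Y(0)=\beta_0$ almost surely.

Under PRD, (c) holds automatically and (a) implies that all $\gamma_\ell>0$. Given a design satisfying (c) and any positive type probabilities, a constant-effects benchmark is obtained by drawing a standard normal $Y(0)$ independently of the type. At a benchmark, the residual $\varepsilon=Y-E[Y(0)]-\beta_0D$ has $E[\varepsilon\mid Z]=0$ and $\sigma^2(z)=E[\varepsilon^2\mid Z=z]>0$.

**Definition 2 (LATE-centered estimator).** A *local perturbation* of a benchmark $P_0$ is a sequence of laws $P_n$ satisfying Assumption 1, with the same design, such that for some bounded functions $a_{t,d}$ and all large $n$,

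$$P_n(D(\cdot)=t,\,Y(d)\in B)=P_0(D(\cdot)=t,\,Y(d)\in B)+n^{-1/2}E_0\big[a_{t,d}(Y(d))\,1\{Y(d)\in B\}\big].$$

An estimator $\hat\beta_n$ is *LATE-centered* at $P_0$ if, along every local perturbation,

$$\limsup_nP_n\big(\hat\beta_n>\max_t\mathrm{LATE}_t(P_n)\big)\le\tfrac12,\qquad\limsup_nP_n\big(\hat\beta_n<\min_t\mathrm{LATE}_t(P_n)\big)\le\tfrac12.$$

The condition holds whenever, along local perturbations, the estimator has a nondegenerate centered normal limit around some convex combination of LATEs. That combination may be random.

RT is an example under PRD. Let the weights $\hat\omega$ lie in the simplex and converge in probability to $\omega$. By the delta method, $\sqrt n\sum_\ell\hat\omega_\ell\{\widehat{\mathrm{Wald}}_\ell-\mathrm{Wald}_\ell(P_n)\}$ is asymptotically normal with mean zero and variance

$$V_\omega=E[h_\omega^2\sigma^2],\qquad h_\omega=\sum_\ell\omega_\ell(Z_\ell-q_\ell)/\gamma_\ell.\tag{3}$$

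Throughout, limits in $n$ hold $L$ and the design fixed.

## 3 The efficiency bound

### 3.1 The lower bound

At a benchmark, define

$$I=\min_{g\in\mathcal M}E\left[\frac{(p+g)^2}{\sigma^2}\right],\qquad V^{\mathrm{LATE}}=\frac1I,\qquad V^*=\left(\min_{b\in\mathbb R}E\left[\frac{(p-b)^2}{\sigma^2}\right]\right)^{-1}.$$

Parts (a) and (c) of Definition 1 give $p(z)<p(z')$ for some $z\le z'$, so $I>0$. The quantity $V^*$ is Chamberlain's (1987) bound for the model in which $E[Y-\beta D\mid Z]$ is constant. Constants belong to $\mathcal M$, so $V^*\le V^{\mathrm{LATE}}$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$-quantile.

**Proposition 1 (Lower bound).** *Let $P_0$ be a benchmark, $\alpha\in(0,1)$ and $x\ge0$.*

*(a) Suppose the statistics $\hat b_n$ satisfy $\limsup_nP_n(\hat b_n>\max_t\mathrm{LATE}_t(P_n))\le\alpha$ along every local perturbation. Then*

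$$\limsup_nP_0\big(\hat b_n\ge\beta_0-x/\sqrt n\big)\le\Phi\big(x\sqrt I-z_{1-\alpha}\big).$$

*(b) Every estimator that is LATE-centered at $P_0$ satisfies*

$$\limsup_nP_0\big(\sqrt n\,|\hat\beta_n-\beta_0|\le x\big)\le2\Phi(x\sqrt I)-1,\qquad\liminf_n\,nE_0(\hat\beta_n-\beta_0)^2\ge V^{\mathrm{LATE}}.$$

Part (a) applies to a lower confidence bound for any convex combination of LATEs.

To see where the cone comes from, lower every LATE by at least $\Delta$. By (1), the reduced form moves by $-\Delta(p+g)$ for some $g\in\mathcal M$. Every such $g$ can arise, by lowering some LATEs further than others. A LATE-centered estimator must respond to all these changes, including the one that is hardest to detect.

### 3.2 The estimator and attainment

Let $\hat\mu_z$ and $\hat p(z)$ be the sample cell frequencies and treatment rates.

**Definition 3 (Antitonic IV).** Given positive numbers $\hat s^2(z)$, let $\hat g$ minimize $\sum_z\hat\mu_z\{\hat p(z)+g(z)\}^2/\hat s^2(z)$ over $g\in\mathcal M$, and put

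$$\hat h=\frac{\hat p+\hat g}{\hat s^2},\qquad\hat\beta=\frac{\sum_i\hat h(Z_i)Y_i}{\sum_i\hat h(Z_i)D_i}.$$

The first step uses $\hat s^2\equiv1$ and gives $\hat\beta^{(1)}$. The second step uses the within-cell sample variances of $Y-\hat\beta^{(1)}D$ and gives $\hat\beta^{\mathrm A}$. With $\hat h$ from the second step and $\hat v_z$ the within-cell sample variance of $Y-\hat\beta^{\mathrm A}D$, set

$$\hat V=\frac{\sum_z\hat\mu_z\hat h(z)^2\hat v_z}{\{\sum_z\hat\mu_z\hat h(z)\hat p(z)\}^2}.$$

The function $-\hat g$ is the antitonic regression of $\hat p$, its best nonincreasing fit. Such a fit partitions the cells into blocks and equals the weighted mean of $\hat p$ on each block (Barlow, Bartholomew, Bremner, and Brunk, 1972). The first step is therefore saturated 2SLS with a fixed effect for each block.

**Proposition 2 (Validity and attainment).**

*(a) Let $P$ satisfy Assumption 1. Suppose that $p(z)<p(z')$ for some $z\le z'$ in $\mathcal Z$, and that $\operatorname{Var}(Y-bD\mid Z=z)>0$ for all $b$ and all $z\in\mathcal Z$. With probability tending to one, the weights*

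$$\hat\psi_t=\theta_t\frac{\sum_i\hat h(Z_i)t(Z_i)}{\sum_i\hat h(Z_i)p(Z_i)}$$

*are nonnegative and sum to one. They converge in probability to constants, and*

$$\sqrt{n/\hat V}\,\Big(\hat\beta^{\mathrm A}-\sum_t\hat\psi_t\,\mathrm{LATE}_t\Big)\Rightarrow N(0,1).$$

*(b) At a benchmark, these conclusions hold along every local perturbation, and $\hat V\to V^{\mathrm{LATE}}$ in probability. Hence $\hat\beta^{\mathrm A}$ is LATE-centered, and $\sqrt n(\hat\beta^{\mathrm A}-\beta_0)\Rightarrow N(0,V^{\mathrm{LATE}})$ under $P_0$. The confidence bound $\hat\beta^{\mathrm A}-z_{1-\alpha}(\hat V/n)^{1/2}$ meets the hypothesis of Proposition 1(a) and attains its bound.*

Part (a) allows arbitrary heterogeneity and does not use PRD. The resulting confidence interval is for a convex combination of LATEs with sample-dependent weights.

## 4 The price of a LATE interpretation under PRD

At a constant-effects benchmark, $\sigma^2(z)$ equals the constant $\sigma^2=\operatorname{Var}Y(0)$. Put $I_\mu(p)=\min_{g\in\mathcal M}\operatorname{Var}(p+g)$. Then

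$$V^*=\frac{\sigma^2}{\operatorname{Var}(p)},\qquad V^{\mathrm{LATE}}=\frac{\sigma^2}{I_\mu(p)},\qquad V^{\mathrm{2SLS}}=\frac{\sigma^2}{\gamma'\Sigma_Z^{-1}\gamma}.\tag{4}$$

Saturated 2SLS attains $V^*$. Under the relevance condition, $V^{\mathrm{2SLS}}\ge V^*$ is the asymptotic variance of ordinary 2SLS with the $L$ instruments entered linearly. Since the errors are homoskedastic, it is also the variance of efficient GMM on those moments. Call $V^{\mathrm{LATE}}/V^*$ the *price* of a LATE interpretation.

### 4.1 When the price is one

**Lemma 3 (Association).** *(a) A PRD design has price one at every constant-effects benchmark if and only if it is associated. (b) PRD implies association when $L\le3$, but not when $L\ge4$.*

The lemma is recorded for orientation. The sufficiency in (a) is the efficiency counterpart of Yu (2026, Proposition 1), and Liggett (2006) analyzes association on three sites. Part (b) explains why examples with two or three PRD instruments cannot reveal a price under constant effects.

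### 4.2 The upper bound

**Proposition 4 (Upper bound under PRD).** *Under Assumption 2, all $p,g\in\mathcal M$ satisfy*

$$\operatorname{Var}(p)\le K(\mu)\operatorname{Var}(p+g),\qquad K(\mu)=\prod_{\ell=1}^L\frac1{1-q_\ell(1-q_\ell)}\le\Big(\frac43\Big)^L.$$

*Consequently the price is at most $K(\mu)$ at every constant-effects benchmark. At a general benchmark it is at most $K(\mu)\max_z\sigma^2(z)/\min_z\sigma^2(z)$.*

Association would give this inequality with constant one. PRD allows two increasing functions to cancel, but only to an extent controlled by the marginal variances of the instruments.

### 4.3 Designs with an exponential price

A small example shows how cancellation occurs. Arrange $L=j^2$ instruments in a square, with $j\ge3$. With probability $1/2$, switch whole rows on by independent fair coins. Otherwise do the same with columns. Both regimes are balanced and PRD, and so is their mixture.

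Let type $f_1$ take treatment when some row is fully on, and type $f_2$ when some column is. Each is treated with probability $1/2$, but both are treated with probability only $2^{-j}$. Their correlation is therefore $\rho=2^{2-j}-1$, and

$$I_\mu(f_1)\le(1-\rho^2)\operatorname{Var}(f_1)<2^{3-j}\operatorname{Var}(f_1).$$

When nearly everyone has type $f_1$, the price exceeds $2^{j-3}$. With 81 instruments it exceeds 64.

The next result obtains the right order of growth. It also keeps ordinary 2SLS precise, so the comparison does not depend on saturating the first stage.

**Proposition 5 (Lower bounds under PRD).** *Each of the following holds at some constant-effects benchmark that satisfies PRD and the relevance condition.*

*(a) For any $K_0\ge e^2$ and $\eta>0$, and a suitable $L$, the design has $|K(\mu)-K_0|<\eta$ and*

$$V^{\mathrm{2SLS}}\le9\sigma^2,\qquad V^{\mathrm{LATE}}\ge\sqrt{K(\mu)}\,\sigma^2.$$

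*(b) For any $L\ge72$, with $k=\lfloor L/18\rfloor$, the design is balanced, has full support, and*

$$V^{\mathrm{2SLS}}\le13\sigma^2,\qquad V^{\mathrm{LATE}}\ge2^{k-2}\sigma^2.$$

Let $\Pi_L$ be the supremum of the price over constant-effects benchmarks with $L$ PRD instruments. Propositions 4 and 5 give

$$\frac{2^{\lfloor L/18\rfloor}}{52}\le\Pi_L\le\Big(\frac43\Big)^L\qquad(L\ge72),$$

so $\Pi_L=2^{\Theta(L)}$. The same bounds hold for the worst-case ratio $V^{\mathrm{LATE}}/V^{\mathrm{2SLS}}$. By Proposition 1, no LATE-centered estimator escapes this loss, whatever its weighting matrix, target or functional form.

The design in (a) is simple. Two regions each randomize their own menu of encouragements, and a small group receives every encouragement. The design in (b) repeats the row-and-column example and adds instruments that let a linear index predict the regime. In both designs the instruments are strong jointly and weak individually. Individual weakness is necessary for a large $V^{\mathrm{LATE}}$, because under PRD each Wald estimator is itself LATE-centered.

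### 4.4 Learning the sign of the effect

The loss also appears in finite samples, with only four compliance types and no centering requirement.

**Proposition 6 (Sample size needed to learn the sign).**

*(a) For $L\ge72$ and $k=\lfloor L/18\rfloor$, there are laws $P^+$ and $P^-$ that satisfy Assumptions 1–2 and the relevance condition. They have the same design and the same type probabilities, and $|Y|\le2$ under both. Moreover:*

- *under $P^+$, every individual effect is $+1$ and the asymptotic variance of ordinary 2SLS is at most $500$;*
- *under $P^-$, every individual effect is at most $-1$;*
- *the two error probabilities of any rule that chooses between them from $n$ observations sum to at least $1-n2^{1-k}$.*

*(b) Fix a PRD design $\mu$ and a propensity score $p$ with $\operatorname{Var}(p)>0$, both known. Consider the laws that satisfy Assumption 1 with this $(\mu,p)$, have $|Y|\le B$, and have either all LATEs at least $\tau>0$ or all LATEs at most $-\tau$. There is one rule that, under every such law, reports the wrong sign with probability at most $B^2K(\mu)/\{n\tau^2\operatorname{Var}(p)\}$.*

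With bounded outcomes, effects bounded away from zero, and a known first stage of strength bounded away from zero, the worst-case sample size is thus $2^{\Theta(L)}$.

## 5 Representativeness Targeting and the bound

CK's efficiency theorem (their Proposition 14) compares RT with other estimators of the same target. Proposition 1 also lets the target vary. To measure the difference, give RT its best weights and write $V^{\mathrm{RT}}=\min_\omega V_\omega$, with $V_\omega$ as in (3) and $\omega$ in the simplex.

**Proposition 7 (Distance from RT to the bound).** *Consider constant-effects benchmarks.*

*(a) If the instruments are independent fair coins, the supremum of $V^{\mathrm{RT}}/V^{\mathrm{LATE}}$ is $(2^L-1)/L$.*

*(b) In every balanced PRD design, $V^{\mathrm{RT}}/V^{\mathrm{LATE}}\le V^{\mathrm{RT}}/V^*\le L^22^{L-1}$.*

*(c) For two independent instruments with $q_1=q_2=q$, the supremum of $V^{\mathrm{RT}}/V^{\mathrm{LATE}}$ is at least $(1+q)/(2q)$.*

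Over balanced PRD designs, the largest possible improvement on RT is therefore $2^{L+O(\log L)}$. Without balance it is unbounded already at $L=2$, whereas antitonic IV stays within $(4/3)^L$ of Chamberlain's bound. The examples in (a) and (c) have take-up that requires all instruments at once. The marginal Wald ratios discard that interaction.

## 6 Conclusion

At a benchmark law, the precision compatible with a LATE interpretation is set by the distance from the propensity score to the nonincreasing functions. Under constant effects, the interpretation is free when the instruments are associated. When they satisfy only PRD, its worst-case price is exponential in their number. Antitonic IV removes the avoidable part of RT's variance, and no LATE-centered estimator can remove the rest.

The constants in the exponents remain open. The growth rate of $\log_2\Pi_L$ lies between $1/18$ and $\log_2(4/3)\approx0.415$, and the best power of $K$ lies between $1/2$ and $1$. The analysis has no covariates, and Proposition 2 is a fixed-design limit that needs many observations in every cell. The lower bounds also use the full set of monotone types. They do not apply when a latent-index model, such as CK's Assumption 8, is maintained.

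## Appendix: Proofs

### A.1 Proof of Proposition 1

The first step realizes a tilt of the observed law by valid populations with prescribed LATEs.

**Lemma A.1.** *Let $P_0$ be a benchmark, and let $s=s(Z,D,\varepsilon)$ be bounded with $E[s\mid Z]=0$. Suppose that*

$$E[s\varepsilon\mid Z=z]=c_0+\sum_tr_t\,t(z)\qquad(z\in\mathcal Z)$$

*for real numbers $c_0$ and $r_t$. Then there is a local perturbation whose observed law has density $1+n^{-1/2}s$ relative to that of $P_0$, and for which*

$$\theta_t(P_n)\{\mathrm{LATE}_t(P_n)-\beta_0\}=n^{-1/2}r_t\quad\text{for every }t.$$

*Proof.* Let $Q_{t,d}(B)=P_0(D(\cdot)=t,\ Y(d)-E_0Y(d)\in B)$ and $Q_d=\sum_tQ_{t,d}$. Given $Z=z$, the sub-distributions of $\varepsilon$ among the treated and the untreated are

$$R_{z,1}=\sum_tt(z)Q_{t,1},\qquad R_{z,0}=\sum_t\{1-t(z)\}Q_{t,0}.$$

Let $\rho_{z,d}\in[0,1]$ be the density of $R_{z,d}$ relative to $Q_d$.

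*Step 1: the observed law.* For $x\in\mathcal Z$ put $t_x(z)=1\{z\ge x\}$. These types form a basis of $\mathbb R^{\mathcal Z}$, because their matrix is unitriangular in any linear extension of the order. Hence the equations

$$\sum_xa_{t_x,1}(e)\,t_x(z)=s(z,1,e)\rho_{z,1}(e),\qquad\sum_xa_{t_x,0}(e)\,t_x(z)=-s(z,0,e)\rho_{z,0}(e)\tag{A.1}$$

define bounded functions $a_{t_x,d}$. Set $a_{t_N,d}=-\sum_xa_{t_x,d}$, and set $a_{t,d}=0$ for all remaining types. Then $\sum_ta_{t,d}=0$, and so

$$\sum_tt(z)\,a_{t,1}=s(z,1,\cdot)\rho_{z,1},\qquad\sum_t\{1-t(z)\}\,a_{t,0}=s(z,0,\cdot)\rho_{z,0}.\tag{A.2}$$

Integrate the two equations in (A.1) against $Q_1$ and $Q_0$ and subtract. The right side becomes $E[s\mid Z=z]=0$. By the basis property and the definition of $a_{t_N,d}$,

$$\int a_{t,1}\,dQ_1=\int a_{t,0}\,dQ_0\quad\text{for every }t,\tag{A.3}$$

and these common values sum to zero over $t$.

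*Step 2: the LATEs.* Put $\tilde r_t=\int e\,a_{t,1}\,dQ_1-\int e\,a_{t,0}\,dQ_0$. By (A.1), $\sum_t\tilde r_t\,t(z)=E[s\varepsilon\mid Z=z]$. Therefore

$$c_0+\sum_t(r_t-\tilde r_t)\,t(z)=0\qquad(z\in\mathcal Z).\tag{A.4}$$

Each $Q_d$ is nondegenerate with mean zero. Centering and rescaling $\operatorname{sign}(e)$ thus gives a bounded $\phi_d$ with $\int\phi_d\,dQ_d=0$ and $\int e\,\phi_d\,dQ_d=1$. Add $(r_t-\tilde r_t)\phi_1$ to $a_{t,1}$ for every $t$. Then add $c_0\phi_d$ to $a_{t_A,d}$ for $d=0,1$.

The first identity in (A.2) survives by (A.4). The second survives because always-takers are never untreated. The integrals in (A.3) do not change. The new functions satisfy $\int e\,a_{t,1}\,dQ_1-\int e\,a_{t,0}\,dQ_0=r_t$.

*Step 3: the populations.* By Definition 1(b), the measures $Q_{t,d}+n^{-1/2}a_{t,d}Q_d$ are nonnegative for large $n$. By (A.3), the two measures for type $t$ have a common mass $\theta_t(P_n)$, and these masses sum to one. Draw the type with these probabilities. Given the type, draw $Y(d)-E_0Y(d)$ from the normalized measures, independently for $d=0,1$. Draw $Z\sim\mu$ independently of all this.

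This defines $P_n$, and (A.2) gives its observed law. The formula for the LATEs follows from Step 2, since $\int e\,dQ_{t,1}=\int e\,dQ_{t,0}$ at a benchmark. ∎

*Part (a).* Fix $x'>x$ and $\eta>0$. Let $g^*$ attain $I$, and write $g^*=b_0+\sum_tb_t\,t$ with all $b_t\ge0$. Truncating, centering and rescaling $\varepsilon$ within each cell gives bounded functions $\zeta_z$ with

$$E[\zeta_z(\varepsilon)\mid Z=z]=0,\qquad E[\varepsilon\zeta_z(\varepsilon)\mid Z=z]=1,\qquad E[\zeta_z(\varepsilon)^2\mid Z=z]\le\frac{1+\eta}{\sigma^2(z)}.$$

Take $s=-x'\{p(Z)+g^*(Z)\}\zeta_Z(\varepsilon)$. Then $v=E[s^2]$ satisfies $0<v\le(1+\eta)x'^2I$. Lemma A.1 applies with $r_t=-x'(\theta_t+b_t)$. Since $\theta_t(P_n)\to\theta_t$, every $\mathrm{LATE}_t(P_n)$ is below $\beta_0-x/\sqrt n$ for large $n$. The events $A_n=\{\hat b_n\ge\beta_0-x/\sqrt n\}$ therefore satisfy $\limsup_nP_n(A_n)\le\alpha$.

Under $P_0$, the likelihood ratio $\Lambda_n=\prod_i(1+n^{-1/2}s_i)$ converges in law to $\Lambda=\exp(-\sqrt v\,N-v/2)$, with $N$ standard normal. For any $\kappa>0$,

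$$P_0(A_n)\le\kappa P_n(A_n)+E_0(1-\kappa\Lambda_n)_+.$$

Choose $\kappa$ so that $\{\kappa\Lambda<1\}=\{N>z_{1-\alpha}-\sqrt v\}$. Then $E(1-\kappa\Lambda)_+=\Phi(\sqrt v-z_{1-\alpha})-\kappa\alpha$. Hence $\limsup_nP_0(A_n)\le\Phi(\sqrt v-z_{1-\alpha})$. Let $\eta\downarrow0$ and $x'\downarrow x$.

*Part (b).* Part (a) with $\alpha=1/2$ bounds the limit superior of $P_0(\sqrt n(\hat\beta_n-\beta_0)\ge-x)$ by $\Phi(x\sqrt I)$. Replacing $s$ by $-s$ gives the same bound for $P_0(\sqrt n(\hat\beta_n-\beta_0)\le x)$. These two events cover the sample space, so the probability of their intersection is the sum of their probabilities minus one. This gives the first claim. The second follows from Fatou's lemma and the identity $E[W^2]=\int_0^\infty2x\,P(|W|>x)\,dx$. ∎

### A.2 Proof of Proposition 2

Fix positive numbers $s^2(z)$. Let $g^*$ minimize $E[(p+g)^2/s^2]$ over $\mathcal M$, and put $h=(p+g^*)/s^2$. For $g\in\mathcal M$ and $\lambda\ge0$, both $g^*+\lambda g$ and $\lambda g^*$ lie in $\mathcal M$. Differentiating in $\lambda$ gives $E[hg]\ge0$ and $E[hg^*]=0$. Since $\pm1\in\mathcal M$, it follows that

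$$E[h]=0,\qquad E[ht]\ge0\ \text{ for all }t,\qquad E[hp]=E[h^2s^2]=\min_{g\in\mathcal M}E[(p+g)^2/s^2].\tag{A.5}$$

The minimum is positive unless $p$ is nonincreasing on $\mathcal Z$.

The minimizer is unique by strict convexity. It takes values in $[-1,0]$, because truncation to that interval preserves monotonicity and cannot raise the criterion. It is therefore continuous in $(\mu,p,s^2)$. The sample analogue of (A.5) holds whenever all cells are occupied and all $\hat s^2(z)>0$.

*Part (a).* By continuity and the law of large numbers, $\hat\beta^{(1)}$ has a finite probability limit $\beta^{(1)}$. The second-step variances then converge to $s^2(z)=\operatorname{Var}(Y-\beta^{(1)}D\mid Z=z)>0$, and $\hat h$ converges to the corresponding $h$. The claims about $\hat\psi_t$ follow from the sample version of (A.5) and from $E[hp]>0$.

By (1) and $\sum_i\hat h(Z_i)=0$,

$$\tilde\beta:=\sum_t\hat\psi_t\,\mathrm{LATE}_t=\frac{\sum_i\hat h(Z_i)m(Z_i)}{\sum_i\hat h(Z_i)p(Z_i)},$$

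which converges in probability to $\beta_h=E[hm]/E[hp]$. Consequently

$$\sqrt n(\hat\beta^{\mathrm A}-\tilde\beta)=\frac{n^{-1/2}\sum_i\hat h(Z_i)\big[Y_i-m(Z_i)-\tilde\beta\{D_i-p(Z_i)\}\big]}{n^{-1}\sum_i\hat h(Z_i)D_i}.$$

The numerator combines finitely many centered within-cell sums, with coefficients that converge in probability. The limit is therefore centered normal with variance $E[h^2\operatorname{Var}(Y-\beta_hD\mid Z)]/E[hp]^2>0$. This is also the probability limit of $\hat V$.

*Part (b).* Always-takers and never-takers give $R_{z,d}\ge cQ_d$ in every cell. Hence the variance condition in (a) holds at a benchmark. The same inequality shows that the observed law of any local perturbation has density $1+O(n^{-1/2})$, uniformly, relative to that of $P_0$. The law of large numbers and the Lindeberg theorem thus apply along $P_n$, and the argument above goes through with $m$ and $p$ evaluated at $P_n$.

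Now $\beta^{(1)}=\beta_h=\beta_0$ and $s^2=\sigma^2$. By (A.5), the limiting variance is $I/I^2=V^{\mathrm{LATE}}$. The remaining claims follow because, with probability tending to one, $\tilde\beta$ lies in the range of the LATEs and equals $\beta_0$ under $P_0$. ∎

### A.3 Three facts about PRD

For a law $\nu$ on a cube and a nonconstant type $t$, put

$$\Gamma_{\ell,t}(\nu)=E_\nu\big[(Z_\ell-\tfrac12)(t(Z)-\tfrac12)\big].$$

This is linear in $\nu$, and its integrand lies in $[-1/4,1/4]$. For balanced $\nu$ it equals $\operatorname{Cov}_\nu(Z_\ell,t)$. Let $\chi$ put mass $1/2$ on each of the all-zeros and all-ones vectors, so that $\Gamma_{\ell,t}(\chi)=1/4$.

- **(F1)** A mixture of balanced PRD laws is PRD. This follows from linearity.
- **(F2)** If $\nu$ is balanced, then $(\chi+\nu)/2$ is PRD. This follows from $\Gamma_{\ell,t}(\nu)\ge-1/4$.
- **(F3)** Independent PRD blocks are jointly PRD. Integrating $t$ over the blocks that do not contain $\ell$ leaves a nondecreasing function of the remaining block.

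One further observation is used repeatedly. The quantities $\operatorname{Var}(p)$, $I_\mu(p)$ and $\gamma$ are continuous in $p$, and every type is a limit of propensity scores of constant-effects benchmarks. A strict inequality verified at $p=t$ therefore holds at some such benchmark.

### A.4 Proof of Lemma 3

*Part (a).* Association gives $\operatorname{Var}(p+g)\ge\operatorname{Var}(p)$ for all $g\in\mathcal M$. If association fails, some types satisfy $\operatorname{Cov}(t,t')<0$. Then $\operatorname{Var}(t+\lambda t')<\operatorname{Var}(t)$ for small $\lambda>0$, so $I_\mu(t)<\operatorname{Var}(t)$.

*Part (b).* By adding independent fair coins, it suffices to treat $L=3$ and $L=4$.

Let $U$ and $W$ be increasing subsets of $\{0,1\}^3$. Their indicators have nonnegative covariance if the sets are nested or if either has the form $\{z_\ell=1\}$. Every other increasing set contains, or is contained in, the majority set. For non-nested sets the same alternative holds for both. By the symmetry $z\mapsto1-z$ combined with complementation, assume both are contained in it.

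Then $U\setminus W$ and $W\setminus U$ are disjoint nonempty sets of points with two ones. After relabeling, $U\setminus W=\{011\}$ and $W\setminus U\subseteq\{101,110\}$. Hence

$$\begin{aligned}\operatorname{Cov}(1_U,1_W)&=\mu(U\cap W)\,\mu(U^c\cap W^c)-\mu(U\setminus W)\,\mu(W\setminus U)\\&\ge\mu(111)\,\mu(Z_1=0,Z_2Z_3=0)-\mu(011)\,\mu(Z_1=1,Z_2Z_3=0)\\&=\operatorname{Cov}(Z_1,Z_2Z_3)\ge0.\end{aligned}$$

For $L=4$, mix two laws equally. The first is four independent fair coins. In the second, $Z_1=Z_2$ and $Z_3=Z_4$ are two independent fair coins. The mixture is PRD by (F1) and (F3). Within each component, $Z_1Z_2$ and $\max(Z_3,Z_4)$ are independent, with means $(1/4,3/4)$ and $(1/2,1/2)$ respectively. Their covariance under the mixture is $-1/64$. ∎

### A.5 Proof of Proposition 4

Let $\mu_\ell^0$ and $\mu_\ell^1$ be the laws of $Z$ given $Z_\ell=0$ and $Z_\ell=1$. Strassen's (1965) theorem states that two laws on a finite partially ordered set admit an ordered coupling if every nondecreasing function has a weakly larger mean under the second. By PRD it applies to $\mu^0_\ell$ and $\mu^1_\ell$. The coupling gives a random *raising* move that carries $\mu^0_\ell$ to $\mu^1_\ell$ and decreases no coordinate. It also gives a *lowering* move that carries $\mu^1_\ell$ to $\mu^0_\ell$ and increases no coordinate.

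Define a Markov kernel $T_\ell$ on pairs $(x,y)\in\mathcal Z^2$. If $x_\ell\ge y_\ell$, do nothing. If $x_\ell=0$ and $y_\ell=1$, choose one of three moves:

- raise $x$, with probability proportional to $q_\ell^2$;
- lower $y$, with probability proportional to $(1-q_\ell)^2$;
- do both independently, with probability proportional to $q_\ell(1-q_\ell)$.

These moves carry $\mu^0_\ell\otimes\mu^1_\ell$ to $\mu^1_\ell\otimes\mu^1_\ell$, $\mu^0_\ell\otimes\mu^0_\ell$ and $\mu^1_\ell\otimes\mu^0_\ell$ respectively. Their probabilities are proportional to the weights of these three laws in $\mu\otimes\mu$. Thus $T_\ell$ carries $\mu\otimes\mu$ to its conditional law given $x_\ell\ge y_\ell$. In particular, as measures,

$$(\mu\otimes\mu)T_\ell\le\frac{\mu\otimes\mu}{1-q_\ell(1-q_\ell)}.$$

Draw $(X,X')\sim\mu\otimes\mu$ and apply $T_1,\dots,T_L$ in turn to obtain $(X^+,X^-)$. Kernels preserve inequalities between measures, so the law of $(X^+,X^-)$ is at most $K(\mu)\,\mu\otimes\mu$. The first point only rises and the second only falls, so a coordinate that has been put in order stays in order. Hence

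$$X^+\ge X,\qquad X^-\le X',\qquad X^+\ge X^-.$$

Put $u=p+g$. Because $p$ and $g$ are nondecreasing,

$$\{p(X)-p(X')\}_+\le p(X^+)-p(X^-)\le u(X^+)-u(X^-).$$

For any function $w$, symmetry gives $E\{w(X)-w(X')\}_+^2=\operatorname{Var}(w)$. Therefore

$$\operatorname{Var}(p)\le E\{u(X^+)-u(X^-)\}_+^2\le K(\mu)\,E\{u(X)-u(X')\}_+^2=K(\mu)\operatorname{Var}(u).$$

The statements about the price follow from $I\ge I_\mu(p)/\max_z\sigma^2(z)$ and $1/V^*\le\operatorname{Var}(p)/\min_z\sigma^2(z)$. ∎

### A.6 Proof of Proposition 5

Each construction supplies types $f_1,f_2$ and a linear function $S$ of $Z$. At $p=f_1$,

$$I_\mu(p)\le\operatorname{Var}(f_1+f_2)\le\mu(f_1=f_2),\qquad\gamma'\Sigma_Z^{-1}\gamma\ge\frac{\operatorname{Cov}(S,p)^2}{\operatorname{Var}(S)}.\tag{A.6}$$

By (4) and the observation ending Section A.3, strict bounds on these quantities suffice. The condition $\gamma_\ell>0$ holds at every PRD benchmark.

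*Part (a).* Let $\lambda=\frac12\log K_0\ge1$, $L=2M$ with $M>\lambda$, $q=\lambda/M$ and $w=q/(2-q)$. Split the instruments into two halves. The design has three regimes:

- with probability $(1-w)/2$, the first half is i.i.d. Bernoulli$(q)$ and the second half is zero;
- with probability $(1-w)/2$, the roles of the halves are reversed;
- with probability $w$, all instruments equal one.

Take $\ell$ in the first half, and let $A$ be the first regime. Then $P(Z_\ell=1)=(1-w)q/2+w=q=P(Z_\ell=1\mid A)$, so $Z_\ell$ is independent of the event $A$. On $A$, $Z_{-\ell}$ is independent of $Z_\ell$. Off $A$, $Z_\ell=1$ forces every instrument to equal one. Hence conditioning on $Z_\ell=1$ rather than $Z_\ell=0$ makes $Z_{-\ell}$ stochastically larger. The second half is symmetric, so PRD holds. The support contains zero and all unit vectors, so $\Sigma_Z$ is nonsingular.

Let $f_1$ and $f_2$ be the maxima over the two halves. Let $S$ be the sum of the first half minus the sum of the second. As $M\to\infty$,

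$$K(\mu)\to e^{2\lambda}=K_0,\qquad\operatorname{Var}(f_1+f_2)\to e^{-\lambda}(1-e^{-\lambda})<K_0^{-1/2}.$$

Also $\operatorname{Cov}(S,f_1)\to\lambda/2$ and $\operatorname{Var}(S)\to\lambda+\lambda^2$. The last ratio in (A.6) thus tends to $\lambda/\{4(1+\lambda)\}\ge1/8>1/9$. Any large $M$ gives the claim.

*Part (b).* Put $\delta=2^{-k}\le1/16$. Divide the instruments into $k$ grids of size $4\times4$, two registers of $k$ bits, and $L-18k$ spare coordinates. Read the registers as binary integers $N_1,N_2$.

*Step 1: the design.* Under the *row law* $\nu_1$, the following are independent.

- Each row of each grid consists of four copies of one fair coin.
- Each spare coordinate is a fair coin.
- With probability $1/2$, the $2k$ register bits have law $\chi$. Otherwise $(N_1,N_2)=(J,J+1)$, with $J$ uniform on $\{0,\dots,2^k-2\}$.

The *column law* $\nu_2$ is obtained by transposing every grid and exchanging the registers. Let $\nu=(\nu_1+\nu_2)/2$. With $\chi$ and the uniform law $\upsilon$ now taken on the whole cube, set

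$$\mu=(1-\delta-\delta^3)\,\nu+\delta\chi+\delta^3\upsilon.$$

The design has full support, so $\Sigma_Z$ is nonsingular. A given bit equals one with probability $(2^{k-1}-1)/(2^k-1)$ in $J$ and $2^{k-1}/(2^k-1)$ in $J+1$. These average to $1/2$, so $\nu$ and $\mu$ are balanced.

*Step 2: PRD.* Define $\nu_1^\circ$ and $\nu_2^\circ$ in the same way, but with $J$ uniform on $\{0,\dots,2^k-1\}$ and addition modulo $2^k$. Both are balanced, and both are PRD by (F2) and (F3). Each $\nu_j^\circ$ is within total variation distance $\delta/2$ of $\nu_j$. The integrand of $\Gamma$ has a range of length $1/2$, so $\Gamma_{\ell,t}(\nu)\ge-\delta/4$. Since $\Gamma_{\ell,t}(\upsilon)\ge0$, every nonconstant type satisfies

$$\operatorname{Cov}_\mu(Z_\ell,t)=\Gamma_{\ell,t}(\mu)\ge-(1-\delta-\delta^3)\frac\delta4+\frac\delta4>0.\tag{A.7}$$

*Step 3: the two types.* Let $f_1$ indicate that at least $k/2$ grids contain a row of ones. Let $f_2$ indicate that at least $k/2$ grids contain a column of ones. Under $\nu_1$, a grid lacks a row of ones with probability $1/16$, and it has a column of ones with probability $1/16$. For $H\sim\mathrm{Binomial}(k,1/16)$, Markov's inequality gives

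$$P(H\ge k/2)\le15^{-k/2}E[15^H]=(\sqrt{15}/8)^k<\delta.$$

Hence $\nu_1(f_1=0)<\delta$ and $\nu_1(f_2=1)<\delta$. The same holds for $\nu_2$ with the types exchanged. It follows that

$$\mu(f_1=f_2)<2\delta+\delta+\delta^3<4\delta.\tag{A.8}$$

*Step 4: the linear first stage.* The index $S=N_2-N_1$ is linear in $Z$, and it vanishes under $\chi$. It is uniform on $\{0,1\}$ under $\nu_1$ and uniform on $\{0,-1\}$ under $\nu_2$. Under $\upsilon$ it has mean zero and variance $(4^k-1)/6$. Under each of these last three laws it is independent of the grids. Thus $E_\mu S=0$ and

$$\operatorname{Var}_\mu(S)\le\frac{1-\delta}2+\frac\delta6<\frac12.\tag{A.9}$$

Using $\delta\le1/16$,

$$\operatorname{Cov}_\mu(S,f_1)=-\operatorname{Cov}_\mu(S,f_2)=\frac{1-\delta-\delta^3}4\big\{\nu_1(f_1=1)-\nu_2(f_1=1)\big\}\ge\frac{(1-\delta-\delta^3)(1-2\delta)}4>\frac15.\tag{A.10}$$

At $p=f_1$, (A.6) now gives $I_\mu(p)<2^{2-k}$ and $\gamma'\Sigma_Z^{-1}\gamma>2/25>1/13$. ∎

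### A.7 Proof of Proposition 6

*Part (a).* Use the design and the types from the proof of Proposition 5(b). Each population consists of five groups of probability $1/5$.

| Type | $(Y(0),Y(1))$ under $P^+$ | $(Y(0),Y(1))$ under $P^-$ |
|---|---|---|
| $f_1$ | $(0,1)$ | $(2,1)$ |
| $f_1$ | $(0,1)$ | $(0,-1)$ |
| $f_2$ | $(0,1)$ | $(2,-1)$ |
| $t_A$ | $(-2,-1)$ | $(2,1)$ |
| $t_N$ | $(2,3)$ | $(0,-1)$ |

All effects equal $1$ under $P^+$, and all equal $-1$ or $-3$ under $P^-$. Observed outcomes lie in $[-1,2]$. PRD and relevance follow from (A.7) and full support.

In a cell with $(f_1,f_2)=(1,0)$, both populations have treated outcomes $\{1,1,-1\}$ and untreated outcomes $\{0,2\}$. In a cell with $(f_1,f_2)=(0,1)$, both have treated outcomes $\{1,-1\}$ and untreated outcomes $\{0,0,2\}$. In a cell with $f_1=f_2$, the two lists of five pairs $(D,Y)$ have three entries in common.

By (A.8), the total variation distance between the laws of one observation is $\frac25\mu(f_1=f_2)<2^{1-k}$. For $n$ observations it is at most $n2^{1-k}$. This gives the bound on the error probabilities.

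Under $P^+$, $\operatorname{Var}Y(0)=8/5$ and $p=(1+2f_1+f_2)/5$. By (A.10), $\operatorname{Cov}(S,p)>1/25$. With (A.9), this gives $\operatorname{Var}(p)\ge\gamma'\Sigma_Z^{-1}\gamma>2/625$. The formula for $V^{\mathrm{2SLS}}$ in (4) needs only constant effects and relevance. Hence $V^{\mathrm{2SLS}}<\frac85\cdot\frac{625}2=500$.

*Part (b).* Take $h=p+g^*$ with unit weights, and report the sign of $\sum_ih(Z_i)Y_i$. By (1) and (A.5), $E[hY]$ has the common sign of the LATEs, and

$$|E[hY]|\ge\tau E[hp]=\tau I_\mu(p),\qquad\operatorname{Var}(hY)\le B^2E[h^2]=B^2I_\mu(p).$$

Chebyshev's inequality bounds the error probability by $B^2/\{n\tau^2I_\mu(p)\}$. Proposition 4 gives $I_\mu(p)\ge\operatorname{Var}(p)/K(\mu)$. ∎

### A.8 Proof of Proposition 7

Independent instruments are associated (Esary, Proschan, and Walkup, 1967), so $V^{\mathrm{LATE}}=V^*$ in (a) and (c). Minimizing (3) over the simplex then gives

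$$\frac{V^{\mathrm{RT}}}{V^{\mathrm{LATE}}}=\frac{\operatorname{Var}(p)}{\sum_\ell\gamma_\ell^2/\operatorname{Var}(Z_\ell)}.\tag{A.11}$$

*Part (a).* For $A\subseteq\{1,\dots,L\}$, let $p_A=E[p(Z)\prod_{j\in A}(2Z_j-1)]$ be the Fourier–Walsh coefficient (see O'Donnell, 2014). The ratio (A.11) equals $\sum_{A\ne\emptyset}p_A^2/\sum_\ell p_{\{\ell\}}^2$. For $\ell\in A$,

$$p_A=\tfrac12E\Big[\{p(1,Z_{-\ell})-p(0,Z_{-\ell})\}\prod_{j\in A\setminus\{\ell\}}(2Z_j-1)\Big].$$

The difference in braces is nonnegative, which gives the standard inequality $|p_A|\le p_{\{\ell\}}$. Therefore

$$\sum_{A\ne\emptyset}p_A^2\le\sum_{A\ne\emptyset}\frac1{|A|}\sum_{\ell\in A}p_{\{\ell\}}^2=\frac{2^L-1}L\sum_\ell p_{\{\ell\}}^2.$$

Equality holds for the type $p(z)=\prod_\ell z_\ell$, whose coefficients all equal $2^{-L}$. Benchmarks approach this type.

*Part (b).* Fix a nonconstant type $t$ and put $C_t=\sum_\ell\operatorname{Cov}(Z_\ell,t)$. Let $z^{(j)}$ have ones in exactly its first $j$ coordinates. Choose $j\in\{1,\dots,L\}$ with $t(z^{(j-1)})=0$ and $t(z^{(j)})=1$.

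Draw $X\sim\mu$. For $\ell=1,\dots,j$ in turn, apply the raising move of Section A.5 if the current $\ell$th coordinate is zero. The final point is at least $z^{(j)}$, so $t$ ends at one.

Started from $\mu$, step $\ell$ would produce the law $\mu_\ell^1\le2\mu$ and raise the mean of $t$ by $2\operatorname{Cov}(Z_\ell,t)$. The actual law before step $\ell$ is therefore at most $2^{\ell-1}\mu$. Increments of $t$ are nonnegative, so step $\ell$ raises the mean of $t$ by at most $2^\ell\operatorname{Cov}(Z_\ell,t)$. Summing gives $1-E[t]\le2^jC_t$.

Lowering coordinates $j,\dots,L$ instead gives $E[t]\le2^{L-j+1}C_t$. Hence $\operatorname{Var}(t)\le2^{L+1}C_t^2$. By (1) and Minkowski's inequality,

$$\sqrt{\operatorname{Var}(p)}\le2^{(L+1)/2}\sum_t\theta_tC_t=2^{(L+1)/2}\sum_\ell\gamma_\ell\le2^{(L+1)/2}L\max_\ell\gamma_\ell.$$

Putting all RT weight on the strongest instrument gives $V^{\mathrm{RT}}\le\sigma^2/(4\max_\ell\gamma_\ell^2)$. Thus $V^{\mathrm{RT}}/V^*\le L^22^{L-1}$.

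*Part (c).* At $p(z)=z_1z_2$, the numerator of (A.11) is $q^2(1-q^2)$ and the denominator is $2q^3(1-q)$. Their ratio is $(1+q)/(2q)$, and benchmarks approach this type. ∎
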